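# The Logarithmic Label Cost of Approximating the Maximum Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a noise-free pool of radius R that a hyperplane through the origin separates with margin ρ\* ≥ R/G, where G is known. Har-Peled, Roth and Zimak used Õ(G²/(ε²εₑ)) labels to find a hyperplane that keeps every example at distance (1−ε)ρ\* and mislabels at most an εₑ fraction. We show that, at constant confidence,

$$O\big(G^2\log\min\{G,1/\epsilon\}+G^2/\epsilon_e\big)$$

labels suffice in polynomial time, even for ε = 0. We construct high-dimensional pools on which both terms are necessary for small ε and εₑ. The second is necessary for every learner. The first is necessary for polynomial time learners under randomized Gap-ETH, although unbounded learners avoid it.

The same algorithm and pools give unconditional bounds for zero-error learning. Suppose (R/ρ\*)² exceeds its minimum over all labelings of the pool by at most a constant Δ₀. Recovering every label then takes Θ(G² log G) queries if Δ₀ < 4. If Δ₀ > 4 and G is large, it can take a constant fraction of the pool.

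## 1 Introduction

An active learner sees all of its examples but pays for each label. A popular strategy trains a support vector machine (SVM) on the labels bought so far and queries the example nearest to the decision boundary [TK02]. Har-Peled, Roth and Zimak [HRZ07] analyzed a version of this strategy using coresets. When their algorithm halts, no example lies within (1−ε)ρ\* of the hyperplane, and with high probability the error is at most εₑ. It collects O(G²/ε²) labeled examples and may run a sampling test before adding each one. A later simplification [Har15] also takes O(G²/ε²) iterations.

A polynomial dependence on 1/ε may look unavoidable, since coresets can need Ω(G²/ε) examples even when all labels are known [GJ09]. However, an example can serve as a support vector without its label being bought. This paper determines how much that saves. Throughout, Λ = min{G, 1/ε}, with Λ = G when ε = 0.

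In Section 3 we give a polynomial time algorithm that uses O(G² log Λ + G²/εₑ) labels at constant confidence. The dependence on 1/ε becomes logarithmic, and it stops growing at ε = 1/G. With unlimited computation, O(G²/εₑ) labels suffice.

In Section 4 we prove matching lower bounds for small ε and εₑ, with no restriction on the dimension. The main construction is a pool with log G levels. Each level costs Ω(G²) queries, yet all levels together fit in a squared norm of O(G²). We use it to show that polynomial time learners need Ω(G² log Λ) labels for the margin guarantee alone. This assumes the randomized Gap Exponential Time Hypothesis (Gap-ETH), or only randomized ETH when ε ≤ G⁻³.

In Section 5 we revisit the observation in [HRZ07, Das05] that zero-error learning may require every label. We show that Θ(G² log G) labels are necessary and sufficient when the true labeling has nearly the largest margin of any labeling. We also find the exact threshold for "nearly". These bounds use no complexity assumption.

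## 2 Preliminaries

The learner receives a pool U ⊂ ℝᵈ of M examples of norm at most R, and an oracle for an unknown labeling y : U → {−1, 1}. A hypothesis is a unit vector h, which predicts sign(h·x). We set sign(0) = 1. The true margin is

$$\rho^*=\max_{\|h\|=1}\ \min_{x\in U}\ y(x)\,h\cdot x,$$

and h\* is the maximizer. The learner knows a number G ≥ 2 with ρ\* ≥ R/G.

The following definition records what the active learner of [HRZ07] guarantees when it halts.

**Definition 2.1 ((ε, εₑ)-Solution)** A hypothesis h *clears the margin* if |h·x| ≥ (1−ε)ρ\* for all x ∈ U. It is an *(ε, εₑ)-solution* if it also mislabels at most εₑM examples.

In upper bounds we scale to R = 1 and put w\* = h\*/ρ\*. Then ‖w\*‖ ≤ G, and y(x) w\*·x ≥ 1 on U.

For any labeling s, let p be the point of conv{s(x)x : x ∈ U} nearest the origin. Then s(x) p·x ≥ ‖p‖² on U. If p ≠ 0, then p/‖p‖ is the maximum margin hypothesis for s, and its margin is ‖p‖. Convex quadratic programming finds p in polynomial time, together with a probability vector λ such that p = Σₓ λₓ s(x)x.

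We use one published generalization bound.

**Lemma 2.2 ([HK21])** *Draw m i.i.d. examples from a distribution supported in a ball of radius R and separable with margin at least R/G. With probability 1−δ, the hard-margin SVM trained on them has error O((G² + log(1/δ))/m).*

## 3 Active Learning Algorithm

The algorithm in Figure 1 labels the whole pool with its current guess w and solves the SVM for those guessed labels. It checks one support vector, drawn according to its dual weight. It then moves a little towards the SVM solution, whether or not the check found a mistake.

The idea is that a guess with too small a margin always permits progress. Either the dual weights expose a mistake, or the SVM solution is close to w\*. An optional reference labeling f controls the error.

```
Algorithm GUESSED-LABEL SVM
INPUT: pool U, bound G, number of rounds T, step size η ≤ 1/10,
       optionally a reference labeling f and a tolerance ε_e
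begin
  Set w = 0
  For t = 1 ... T
    (1) Set s(x) = sign(w·x) for all x in U
        Set X = {x : s(x) ≠ f(x)}, or X = ∅ if there is no f
    (2) if |X| > 2 ε_e M / 3                    [correction round]
          Set λ = uniform distribution on X, and p = 0
        else                                    [margin round]
          Set p = Σ λ_x s(x) x, the shortest vector in conv{s(x) x}
    (3) Draw x from λ and query y(x)
        if y(x) ≠ s(x), set w = w + y(x) x
    (4) Set w = (1 − η‖p‖²) w + η p
    (5) while ‖w‖ > 2G, set w = w/2
  Return w, and h = p/‖p‖ for the longest nonzero p seen (if any)
end
```

Figure 1: Active learning from guessed labels.

### 3.1 Analysis

Let Φ and Φ′ be the values of ‖w−w\*‖² at the start and end of a round. Step (5) ensures that

$$\varphi:=\Phi/(9G^2)\le 1.$$

If s ≠ y, then some x has y(x) w·x ≤ 0 and y(x) w\*·x ≥ 1, so Φ ≥ 1. Expectations over a single round are conditioned on the past.

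**Lemma 3.1** *In a margin round, let κ = (‖p‖/ρ\*)² and ℓ = 1 − w\*·p. Then*

$$\mathbb E\,\Phi'\ \le\ \Phi-\eta\,(\kappa\varphi+1-\kappa)-\tfrac14\max\{\ell,0\}.$$

*Proof:* Let g be the decrease of ‖w−w\*‖² in step (3), and write mₓ = y(x) w\*·x ≥ 1. If the query finds no mistake, then g = 0. Otherwise y(x) w·x ≤ 0, and

$$g=2m_x-2y(x)\,w\cdot x-\|x\|^2\ \ge\ 2m_x-1\ \ge\ \frac{1+m_x}{2}\ \ge 1. \tag{1}$$

Now ℓ = Σₓ λₓ(1 − s(x) w\*·x). The bracket is at most 0 when s(x) is correct, and it equals 1+mₓ otherwise. Hence E g ≥ max{ℓ, 0}/2.

Suppose p ≠ 0, and put u = p/‖p‖² and θ = η‖p‖² ≤ η. Step (4) replaces w by (1−θ)w + θu. Expanding the square gives

$$\|p\|^2\,\|u-w^*\|^2=1-2\,w^*\!\cdot p+\kappa=2\ell+\kappa-1. \tag{2}$$

Each halving in step (5) decreases the squared distance to w\* by ¾‖w‖² − w·w\*, which is positive. By convexity,

$$\Phi'\le(1-\theta)(\Phi-g)+\eta(2\ell+\kappa-1).$$

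This also holds for p = 0, where step (4) does nothing and the last term equals η. Taking expectations and using 2ℓ ≤ 4E g, we get

$$\mathbb E\,\Phi'\le\Phi-\theta\Phi-\eta(1-\kappa)-(1-5\eta)\,\mathbb E\,g.$$

Finally, θΦ = ηκΦ/‖w\*‖² ≥ ηκφ and 1−5η ≥ 1/2. ■

**Theorem 3.2** *Let ε ∈ [0, 1/2] and εₑ, δ ∈ (0, 1/2]. With probability 1−δ, an (ε, εₑ)-solution can be found using*

$$O\!\left(G^2\log\frac{\Lambda}{\delta}+\frac{G^2+\log(1/\delta)}{\epsilon_e}\right)$$

*labels, in time polynomial in this number and the input length. With no limit on time, the second term suffices.*

*Proof:* Apply Lemma 2.2 to the uniform distribution on U. At the cost of the second term, we obtain with probability 1−δ/2 a labeling f with at most εₑM/3 mistakes. Condition on this event.

Any labeling that differs from f on at most 2εₑM/3 examples has error at most εₑ, and y is such a labeling. An unbounded learner can therefore return the SVM of the one with the largest margin.

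For the polynomial time bound, run Figure 1 with η = 1/10. Call a round *good* if it is a margin round with ‖p‖ ≥ (1−ε)ρ\*. If any round is good, the returned h is an (ε, εₑ)-solution. A round with s = y is good, so every round that is not good has Φ ≥ 1.

Let A = max{1, εG²}. We claim that in a round that is not good,

$$\mathbb E\,[\Phi'+A]\le\Big(1-\frac1{180G^2}\Big)(\Phi+A). \tag{3}$$

In a correction round, f is wrong on less than half of X, so s is wrong on more than half. By (1), E Φ′ ≤ Φ − 1/2. Since Φ + A ≤ 10G², this gives (3).

In a margin round that is not good, κ ≤ 1−ε. Hence κφ + 1 − κ ≥ max{φ, ε}. Also Φ ≥ 1 implies Φ + A ≤ 18G² max{φ, ε}. Lemma 3.1 now gives (3).

Whether a round is good is determined before its query. Let Yₜ be the value of Φ + A at the start of round t if none of rounds 1, …, t is good, and let Yₜ = 0 otherwise. By (3), E Yₜ₊₁ ≤ (1 − 1/(180G²)) E Yₜ. Since Y₁ ≤ G² + A,

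$$\Pr[\text{no round is good}]\le \frac{\mathbb E\,Y_T}{A}\le\Big(1+\frac{G^2}{A}\Big)e^{-(T-1)/(180G^2)}.$$

We have G²/A ≤ Λ², so some T = O(G² log(Λ/δ)) makes this at most δ/2.

Each round solves at most one quadratic program on the signed input. It adds only polynomially many bits to the representation of w. ■

### 3.2 Related Work

Step (3) and inequality (1) come from the perceptron analysis [Nov62]. Step (4) resembles a regularized gradient step, as in Pegasos [SSS07]. Correcting a freely computed estimate by a sampled difference is familiar from variance reduction [JZ13]. Training on guessed labels is standard for transductive SVMs [Joa99].

The point of Lemma 3.1 is that a single quantity ℓ bounds the harm of trusting the guessed labels from above, and the gain of checking one of them from below.

## 4 Lower Bounds

We first build a pool with many labelings of largest margin, and then use it to limit efficient learners.

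### 4.1 A Multilevel Pool

Let n = 4ᵐ with m ≥ 1. For each *level* L ∈ {2, 4, 8, …, n}, create n/L *groups* of size L. There are n−1 groups in all. Take orthonormal vectors e₀ and eᵢⱼ, where i is a group and j ranges from 1 to its size Lᵢ. The pool Uₙ consists of

$$o=\frac{e_0}{2\sqrt n},\qquad x_{ij}=o-2e_{ij},\qquad q_i=\Big(1-\frac1{L_i}\Big)o+\frac1{L_i}\sum_j e_{ij}.$$

All norms are at most R = 3.

A *choice* a selects one position aᵢ in every group. Define

$$w_a=2\sqrt n\,e_0+\sum_i e_{i,a_i},\qquad B^2:=\|w_a\|^2=5n-1.$$

Then wₐ·xᵢⱼ = −1 when j = aᵢ, and wₐ has inner product 1 with every other example. So each group hides exactly one negative example.

A hyperplane may decline to select a position in some group. The example qᵢ then forces it to enlarge its e₀ coordinate. The next lemma shows that this costs more than all the larger groups together can save.

**Lemma 4.1** *Suppose |w·x| ≥ 1 for all x ∈ Uₙ, and let ξ = ‖w‖² − B². Then ξ ≥ 0. If ξ < 1, then w is within distance √ξ of wₐ or −wₐ for some choice a.*

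*Proof:* Negating w if necessary, assume ν := w·o ≥ 1. The e₀ coordinate contributes 4nν² to ‖w‖². Call group i *marked* if wᵢⱼ ≥ 1 for some j. A marked group contributes at least 1.

In an unmarked group of size L, every j has w·xᵢⱼ = ν − 2wᵢⱼ > −1. Hence w·xᵢⱼ ≥ 1, that is, wᵢⱼ ≤ (ν−1)/2. There are two cases.

- If w·qᵢ ≤ −1, the average of the wᵢⱼ is at most −1. The group contributes at least L ≥ 2.
- If w·qᵢ ≥ 1, call the group *cheap*. Then (1−1/L)ν + (ν−1)/2 ≥ 1. So ν ≥ 1 + 2/(3L), and ν² ≥ 1 + 1/L.

Suppose there is a cheap group, and let L be the smallest size of one. Fewer than 2n/L groups have size L or more, so

$$\|w\|^2\ge 4n\Big(1+\frac1L\Big)+(n-1)-\frac{2n}{L}\ge B^2+2.$$

If there is no cheap group, then ξ is at least the number of unmarked groups. In both cases ξ ≥ 0.

If ξ < 1, every group is therefore marked. Choose each aᵢ to be a position j with wᵢⱼ ≥ 1. Then w·wₐ ≥ B², so ‖w−wₐ‖² ≤ ‖w‖² − B² = ξ. ■

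In particular, each wₐ defines a labeling of margin 1/B, and no labeling of Uₙ has a larger margin.

### 4.2 Analysis

We begin with a standard fact about searching.

**Lemma 4.2** *In a fixed pool, suppose a group of L examples has exactly one negative example, whose position is uniform and independent of all labels outside the group. A learner that names this position with probability γ makes at least (γL−1)/2 queries to the group in expectation.*

*Consequently, given k such groups with L ≥ 4, naming at least 3k/4 positions correctly with probability 2/3 takes at least kL/8 expected queries to these groups.*

*Proof:* Fix the learner's coins and all other labels. Let j be the number of distinct examples it queries in the group when all answers there are positive, capped at L−1. It is correct for at most j+1 positions. Its expected number of queries is at least (1 + ⋯ + j + (L−j)j)/L ≥ j/2. Averaging proves the first claim.

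For the second claim, the k success probabilities sum to at least k/2, and (kL/2 − k)/2 ≥ kL/8. ■

**Corollary 4.3** *For G ≥ 5 and εₑ ≤ 1/16, reaching error εₑ with probability 2/3 requires Ω(G²/εₑ) labels in the worst case.*

*Proof:* Take k = ⌊G²/9⌋ − 1 groups of L = ⌊1/(4εₑ)⌋ examples e₀ − 2eᵢⱼ. Label them by the vector $e_0+\sum_i e_{i,a_i}$ for a uniform choice a. Then (R/ρ\*)² ≤ 9(k+1) ≤ G². A hypothesis with error εₑ labels at least 3k/4 groups perfectly, so Lemma 4.2 applies. ■

By Theorem 3.2, any further lower bound must be computational. We use randomized Gap-ETH [Din16, MR17] in its bounded-occurrence form:

> There are constants α, ζ > 0 and b for which no bounded-error randomized algorithm solves the following problem in time $2^{\alpha N}\mathrm{poly}(N)$. Given a 3-CNF formula with N variables, each in at most b clauses, decide whether it is satisfiable or every assignment violates more than ζN clauses.

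Randomized ETH is the same statement with ζ = 0, by sparsification [IPZ01].

**Theorem 4.4** *Assume randomized Gap-ETH. There is a constant c > 0 with the following property. Let ε = ε(G) ∈ [0, c] be rational, nonincreasing in G, and computable in time poly(G). Then no randomized learner satisfies all of the following for every large integer G and every instance with ρ\* ≥ R/G:*

- *it runs in time polynomial in G and the input length;*
- *it makes at most cG² ln Λ queries;*
- *it clears the margin with probability at least 2/3.*

*If ε(G) ≤ G⁻³, and in particular if ε = 0, randomized ETH suffices.*

*Proof sketch:* Take one copy of Uₙ for each variable of a formula. Encode the variable's value as the number of even positions in a hidden choice, minus a public offset. Additional examples ensure that a hyperplane can clear the margin only if the formula is almost satisfiable.

Unless a copy receives Ω(n log n) queries, many of its groups remain unresolved, and the answers say almost nothing about its variable. A learner with a small budget can afford that many queries in only a small fraction of the copies. We may therefore simulate its oracle with a *random* assignment and still succeed with probability $\Omega(2^{-\alpha N})$. Appendix A has the full proof. ■

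Theorem 4.4 places no requirement on the error. At constant confidence, it matches Theorem 3.2 when log Λ ≥ 1/εₑ. Corollary 4.3 matches it otherwise.

### 4.3 Related Work

Corollary 4.3 is a routine argument included for completeness. See [Das05, HY15] for lower bounds of this type. Gaps between the sample complexity of efficient and unbounded learners were studied in [DGR99].

Karnin et al. [KLL+12] proved that, without labels, it is NP-hard to approximate the hyperplane furthest from a pool to within some constant factor. We borrow two ideas from them: representing clauses by examples, and using the norm to limit the number of distorted variables. Their reduction has no oracle, and in their instances O(G²) labels reveal the assignment. The multilevel pool and the random offsets are what make hardness survive Ω(G² log Λ) adaptive queries.

## 5 Zero-Error Learning

A hypothesis that clears the margin may still mislabel examples. Transductive learning [Joa99] rests on the belief that the true labeling has about the largest margin available. We now determine how accurate this belief must be for all labels to be recoverable from few queries.

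**Definition 5.1 (Slack)** Let ρ_max be the largest margin of any labeling of U. The *slack* of the true labeling is Δ = (R/ρ\*)² − (R/ρ_max)².

**Theorem 5.2** *Suppose Δ ≤ Δ₀ for a known Δ₀ < 4, and let δ ∈ (0, 1/2]. A polynomial time learner recovers every label with probability 1−δ using*

$$O\!\left(\frac{G^2\log(G/\delta)}{4-\Delta_0}\right)$$

*queries. For ε ∈ [0, 1/2], it finds a hypothesis with h·h\* ≥ 1−ε within the same bound with log(Λ/δ) in place of log(G/δ).*

*Proof:* Run Figure 1 with no reference labeling and η = (4−Δ₀)/40. Every round is a margin round. We show that E Φ′ ≤ Φ − ηφ.

If κ ≤ 1, this follows from Lemma 3.1, because κφ + 1 − κ ≥ φ.

If κ > 1, then s ≠ y. Let u = p/‖p‖², and take an example x on which s and y differ. The numbers u·x and w\*·x have opposite signs and absolute value at least 1. Thus ‖u−w\*‖² ≥ 4. Since ‖p‖ ≤ ρ_max, we also have

$$\kappa-1=\|p\|^2\big(\|w^*\|^2-\|p\|^{-2}\big)\le\Delta_0\|p\|^2.$$

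By (2), 2ℓ ≥ (4−Δ₀)‖p‖². Therefore ℓ/4 ≥ 5η‖p‖² ≥ η(κ−1), and Lemma 3.1 gives E Φ′ ≤ Φ − ηκφ ≤ Φ − ηφ.

After T rounds, the returned vector satisfies

$$\mathbb E\,\|w-w^*\|^2\le\|w^*\|^2\,e^{-\eta T/(9G^2)}.$$

If ‖w−w\*‖ < 1, then w labels all of U correctly, and one more SVM computation gives h\* exactly. If ‖w−w\*‖² ≤ ε‖w\*‖², the cosine between w and w\* is at least √(1−ε) ≥ 1−ε. Both claims follow from Markov's inequality, using exact recovery when ε < 1/G. ■

The logarithm and the constant 4 are both optimal.

**Theorem 5.3** *The following worst-case bounds hold for learners with unlimited computation and success probability 2/3.*

*(a) Let G be large and ε ∈ [0, 1/400]. Even when Δ = 0, finding h with h·h\* ≥ 1−ε requires Ω(G² log Λ) queries. In particular, recovering every label requires Ω(G² log G).*

*(b) Let Δ₀ > 4 and G² ≥ Δ₀ + Δ₀/(Δ₀−4). Under the promise Δ ≤ Δ₀, recovering every label requires Ω(M) queries, for arbitrarily large M.*

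*Proof:* (a) Let n be the largest power of 4 with 45n ≤ G². Label Uₙ by wₐ for a uniform choice a. By Lemma 4.1, Δ = 0, h\* = wₐ/B, and (R/ρ\*)² = 9B² ≤ G².

If h·h\* ≥ 1−ε, then ‖Bh − wₐ‖² ≤ 10εn. Guess each aᵢ to be the position of the largest coordinate of h in group i. A wrong guess contributes at least 1/2 to ‖Bh − wₐ‖², so at most 20εn guesses are wrong.

Consider a level with 4 ≤ L ≤ min{n, 1/(80ε)}. It has n/L ≥ 80εn groups, so at least three quarters of them are guessed correctly. By Lemma 4.2, this level receives at least n/8 queries in expectation. There are Ω(log Λ) such levels. Knowing every label determines h\*, so the last claim is the case ε = 0.

(b) Let β = 2/√Δ₀ and o = √(1−β²) e₀. The pool consists of o and the unit vectors o − βeⱼ for 1 ≤ j < M, with R = 1. The vector o/‖o‖² + (2/β)eⱼ has inner product −1 with the j-th unit vector and 1 with every other example. For the labeling it defines,

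$$(1/\rho^*)^2\le\|o\|^{-2}+\Delta_0\le G^2.$$

Since ρ_max ≤ ‖o‖, the slack is at most Δ₀. Choose j uniformly and apply Lemma 4.2 with L = M−1. ■

### 5.1 Related Work

Part (b) is a high-dimensional version of the single-negative example of [Das05, HRZ07], tuned to have slack near 4. For general large margin labelings, exact recovery can take a number of label queries exponential in the dimension. This has motivated competitive guarantees [GSS13] and stronger kinds of query [BCL+22]. Theorem 5.2 keeps ordinary label queries and restricts the slack. Its label bound depends on neither the dimension nor the pool size.

## 6 Conclusions

At constant confidence and for small ε and εₑ, the active learning task of [HRZ07] takes Θ(G²/εₑ) labels with unlimited computation. Under randomized Gap-ETH, it takes Θ(G² log Λ + G²/εₑ) labels in polynomial time. For any fixed slack bound below 4, zero-error learning takes Θ(G² log G) labels unconditionally.

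We have not settled slack exactly 4, or the optimal dependence on 4−Δ₀. Our analysis also assumes correct labels, and we do not know whether the logarithmic bound survives outlier noise.

## A Appendix: Full Proof of Theorem 4.4

Suppose the learner exists. We use it to decide the satisfiability problem for a formula with N variables, where N is large. Every run of the learner is cut off at its time and query bounds, even if its oracle is inconsistent.

### A.1 The Reduction

**Parameters.** Put β = α/3. Let n(G) be the largest power of 4 not exceeding $\Lambda^{1/4}$. This is nondecreasing in G. Choose the least integer G with G² ≥ 45N·n(G), and write n = n(G) = 4ᵐ. Then G = O(N), and minimality gives

$$45Nn\le G^2\le180Nn.$$

For large N we have Λ ≥ 1/c. By taking c small, we may therefore assume that ε ≤ 1/5 and that n exceeds any given constant.

We also have ε ≤ n⁻⁴ and ln Λ ≤ 4 ln(4n) ≤ 12m. The learner thus makes at most 2160c·Nnm queries. Take c small enough that this is at most βN·nm/16.

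**The pool.** Place N copies of Uₙ, called *blocks*, in orthogonal subspaces. Block r represents variable r, and oᵣ is its copy of o. For choices a = (a¹, …, aᴺ), let W(a) be the concatenation of the vectors $w_{a^r}$. Let σ(aʳ) ∈ {0, …, n−1} be the number of groups in which aʳ selects an even position.

The pool depends on *offsets* τᵣ ∈ {−1, …, n−1}. Define

$$v_r=\sum_i\sum_{j\text{ even}}e^r_{ij}-\tau_r\,o_r,\qquad Z_r(a)=W(a)\cdot v_r=\sigma(a^r)-\tau_r.$$

Represent the two literals of variable r by Zᵣ and 1−Zᵣ. These are the inner products of W(a) with vᵣ and oᵣ−vᵣ. Both have absolute value at most n, and both vectors have squared norm at most nm + n/4 ≤ n².

We impose integer-valued *constraints* F(a) ≥ 0 of two kinds:

- each literal is at least 0;
- for each clause, the sum of its literals minus 1 is at least 0.

Let r be any variable occurring in F, and write the constant 1 as W(a)·oᵣ. Then $F(a)=W(a)\cdot v_F$ for a vector $v_F$ supported on at most three blocks, with $\|v_F\|\le4n$ and |F(a)| ≤ 4n. Add the example

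$$x_F=o_r+\frac{v_F}{4n},\qquad\text{so that}\qquad W(a)\cdot x_F=1+\frac{F(a)}{4n}\ge0. \tag{4}$$

Also add (oᵣ + oᵣ′)/2 for every pair of distinct blocks r, r′. Call the resulting pool U(τ). It is rational, has polynomial size, and lies in the ball of radius 3.

Call a unit vector h *wide* if |h·x| ≥ (1−ε)/(B√N) for all x ∈ U(τ). This can be checked in polynomial time.

**The experiment.** For z ∈ {0, 1}ᴺ, experiment E(z) proceeds as follows.

1. Draw a uniformly, and set τᵣ = σ(aʳ) − zᵣ for every r.
2. Run the learner on U(τ).
3. Answer −1 on the examples $x^r_{ij}$ selected by a, and +1 on all others.

Suppose z satisfies the formula. Then Zᵣ(a) = zᵣ, so all constraints hold at a. The vector W(a) agrees with the oracle and has inner product at least 1 in absolute value with every example. Hence ρ\* ≥ 1/(B√N) ≥ 3/G. The instance is valid, and the learner returns a wide h with probability at least 2/3.

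### A.2 A Wide Hyperplane Implies a Good Assignment

**Lemma A.1** *If some U(τ) has a wide h, then some assignment violates at most 3000·bεn³N clauses.*

*Proof:* Let w = hB√N/(1−ε), so that |w·x| ≥ 1 on U(τ). Let wʳ be its part in block r, and put ξᵣ = ‖wʳ‖² − B². Lemma 4.1 gives ξᵣ ≥ 0, and

$$\sum_r\xi_r=NB^2\big((1-\epsilon)^{-2}-1\big)\le15\epsilon Nn.$$

Call block r *spoiled* if ξᵣ > 1/(200n²). At most 3000εn³N blocks are spoiled.

By Lemma 4.1, each unspoiled wʳ is within 1/(n√200) of $\pm w_{\hat a^r}$ for some choice $\hat a^r$. The signs of any two unspoiled blocks agree, since otherwise |w·(oᵣ+oᵣ′)/2| < 1. Negate w if necessary so that they are all positive. Define $\hat a^r$ arbitrarily on spoiled blocks.

Let F involve only unspoiled blocks. If F(â) ≤ −1, then (4) and $\|x_F\|\le2$ give

$$|w\cdot x_F|\le1-\frac1{4n}+\frac{2\sqrt3}{n\sqrt{200}}<1,$$

a contradiction. So F(â) ≥ 0.

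The values Zᵣ(â) on unspoiled blocks therefore lie in {0, 1}, and they satisfy every clause that avoids the spoiled blocks. Each spoiled block affects at most b clauses. ■

The bound in Lemma A.1 is at most 3000bN/n, which is at most ζN for large n. If ε ≤ G⁻³, then Nn ≤ G² and n² ≤ √G show that it is $O(G^{-1/2})$, hence less than 1. Under either version of the theorem, a negative instance has no wide hyperplane for any τ.

### A.3 Simulating the Oracle

**Lemma A.2** *If the formula is satisfiable and z′ is uniform in {0, 1}ᴺ, then E(z′) returns a wide h with probability at least $2^{-3\beta N-1}$.*

*Proof:* Fix a satisfying assignment z. We compare E(z′) with E(z).

**Views.** Split each group into pairs of positions {2j−1, 2j}. A *view* V consists of the learner's coins, the offsets τ, and, for each query inside a group, the labels of both members of the queried pair. The view determines the output and whether it is wide.

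The choices consistent with the labels recorded in V form a product set $S_1\times\dots\times S_N$. Each Sᵣ is itself a product over groups. Let Hᵣ be the number of groups in block r whose negative example has not been recorded. In each such group, the remaining positions form a union of pairs. So for aʳ uniform on Sᵣ, the statistic σ(aʳ) is a constant plus a Binomial(Hᵣ, 1/2) variable. Let πᵣ be its probability mass function.

Let P and Q be the distributions of the view in E(z) and E(z′). Given the coins and offsets, each query is determined by the earlier answers. Therefore

$$P(V)=\mu(V)\prod_r\pi_r(\tau_r+z_r),\qquad Q(V)=\mu(V)\prod_r\frac{\pi_r(\tau_r)+\pi_r(\tau_r+1)}2. \tag{5}$$

Here μ(V) is the probability of the coins times the fraction of all choices that lie in $S_1\times\dots\times S_N$. Whenever P(V) > 0, every block contributes a factor of at least 1/2 to Q(V)/P(V).

**Smooth and heavy blocks.** Call block r *smooth* if Hᵣ ≥ √n/8 and σ(aʳ) is within $H_r^{2/3}$ of the mean of πᵣ. In E(z) we have σ(aʳ) = τᵣ + zᵣ, so smoothness is a property of the view.

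In this range, adjacent binomial probabilities have ratio $1\pm O(H_r^{-1/3})$. For large n, a smooth block therefore contributes a factor of at least $2^{-\beta}$ to Q(V)/P(V).

Call a block *heavy* if its groups receive at least nm/16 queries. By the query bound, at most βN blocks are heavy. We claim that in E(z), for every r,

$$\Pr[\text{block }r\text{ is neither heavy nor smooth}]\le(n+1)\Big(m\,e^{-\sqrt n/32}+2e^{-2(\sqrt n/8)^{1/3}}\Big). \tag{6}$$

**Proof of (6).** Fix the coins, and the choices and offsets of all other blocks. For each of the n+1 possible values t, consider the run in which τᵣ is fixed to t and aʳ is uniform. Any aʳ that causes the event in E(z) also causes it in the run with t = σ(aʳ) − zᵣ. By a union bound, it suffices to bound the probability in each fixed-offset run by the bracket in (6).

In such a run, the recorded labels can be generated lazily. For each group i, independently draw Jᵢ uniformly from {1, …, Lᵢ/2}. Place the negative example at a random member of the Jᵢ-th distinct pair queried in that group. Call the group *slow* if Jᵢ > Lᵢ/4. This has probability at least 1/2.

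There are m levels with L ≤ √n, and each has k = n/L ≥ √n groups. By Hoeffding's inequality, except with probability $m e^{-\sqrt n/32}$, each of these levels has at least 3k/8 slow groups.

Suppose this holds and the block is not heavy. Then one of these levels receives fewer than n/16 queries. Recording the negative example of a slow group takes more than L/4 queries, so this happens in fewer than k/4 slow groups of that level. Hence Hᵣ ≥ k/8 ≥ √n/8.

Because the offset is fixed, aʳ is uniform on Sᵣ given the recorded labels. By Hoeffding's inequality again, σ(aʳ) is further than $H_r^{2/3}$ from its mean with conditional probability at most $2e^{-2H_r^{1/3}}$. This proves (6).

**Conclusion.** For large n, the right side of (6) is at most β/6. By Markov's inequality, with probability at least 5/6 at most βN blocks are neither heavy nor smooth.

So with P-probability at least 2/3 − 1/6 = 1/2, the output is wide and at most 2βN blocks are not smooth. On each such view, (5) gives

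$$Q(V)\ge2^{-2\beta N}\,2^{-\beta N}\,P(V).$$

Summing over these views proves the lemma. ■

### A.4 Completing the Proof

Run E(z′) independently $\lceil4\cdot2^{3\beta N}\rceil$ times, with a fresh uniform z′ each time. Accept if any output is wide for its pool.

By Section A.2, a negative instance is never accepted. By Lemma A.2, a satisfiable formula is accepted with probability at least 1 − e⁻² > 2/3. The running time is $2^{\alpha N}\mathrm{poly}(N)$. This contradicts randomized Gap-ETH, or randomized ETH when ε ≤ G⁻³. ■
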